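\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\T}{^{\top}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\begin{center}
{\LARGE Robust Constrained Signal Detection by Convex Programming:\\[3pt] A Short Proof}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Li and Neykov showed that a Gaussian signal lying in a balanced, sign-invariant, exactly
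$2$-convex set can be detected in polynomial time, at a nearly minimax rate, under strong
$\epsilon$-contamination. Their proof combines approximate quadratic maximization, a modified
ellipsoid method and a three-stage filter. We give a short proof that needs none of these.
Averaging over signs makes the relaxed Kolmogorov width an ordinary convex program, whose
solution tells us which coordinates to keep. On those coordinates the test statistic is the
value of one more convex program, and its analysis uses only textbook Gaussian estimates. The
argument also removes the polylogarithmic loss in the dimension, and attains in polynomial
time the rate of their exponential-time test.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection*{Robust Statistics}

The classical way to detect a Gaussian mean is to compare the squared length of the sample
sum with its null expectation. One corrupted observation defeats this test. An adversary who
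has seen the data can also do harm with observations of ordinary length, by aligning them
with one another or with the sum of the clean ones. A robust test has to control both kinds
of alignment.

\subsection*{Kolmogorov $k$-Width}

If the mean lies in a known set $K$, one can project the data before testing. This removes
noise, but may also remove signal. The Kolmogorov $k$-width is the least worst-case loss of
signal under a projection of rank $k$. An efficient test has to find a projection that comes
close to it.

\subsection{Problem Formulation and Our Contribution}

The clean samples are $X_i=\mu+\sigma Z_i\in\R^d$, $1\le i\le N$, where the $Z_i$ are
independent standard Gaussian vectors and $\sigma>0$ is known.

\begin{definition}[Strong $\epsilon$-contamination]
Let $\epsilon\in[0,\frac12)$ be known and put $m:=\lfloor\epsilon N\rfloor$. An adversary who
knows $\mu$, the test and the clean samples chooses a set $C$ of at most $m$ indices and
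overwrites those samples. Only the resulting vectors $Y_1,\dots,Y_N$ are observed.
\end{definition}

Fix $\alpha\in(0,\frac12]$. A test of
\begin{equation}\label{eq:problem}
H_0:\ \mu=0\qquad\text{against}\qquad H_1:\ \mu\in K,\ \|\mu\|\ge\rho
\end{equation}
is \emph{valid} if both error probabilities are at most $\alpha$, for every such $\mu$ and
every adversary.

\begin{definition}[Admissible constraint]
A set $K\subset\R^d$ is \emph{admissible} if $B(0,r)\subset K\subset B(0,R)$ for known
$0<r\le R<\infty$, and its gauge $\rho_K(\theta):=\inf\{\lambda>0:\theta\in\lambda K\}$ is a
norm that is invariant under sign changes of the coordinates and exactly $2$-convex:
\[
\rho_K\big(\sqrt{\theta^2+\vartheta^2}\big)^2\le\rho_K(\theta)^2+\rho_K(\vartheta)^2 .
\]
Squares and roots are taken entrywise. Algorithms access $K$ by evaluating $\rho_K$ to a
requested precision.
\end{definition}

These are the standing assumptions of Li and Neykov \cite{LNa}, without their type-$2$
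condition. Put
\[
\mathcal R_k:=\max\left\{\frac{\epsilon\ln(N/\alpha)}{\sqrt N},\ \epsilon^2\ln\frac N\alpha,\
\epsilon\sqrt{\frac{k\ln(N/\alpha)}{N}},\ \frac{\sqrt k\,\ln(1/\alpha)}{N}\right\}.
\]
Their main result \cite[Theorem 4.11 and Corollary 4.12]{LNa} is a polynomial-time test that
is valid when
\begin{equation}\label{eq:LN}
\rho^2\gtrsim\min_{1\le k\le d}\big\{\tilde D_k^2+\sigma^2\mathcal R_k\big\},
\end{equation}
where $\tilde D_k$ is the relaxed width of Definition \ref{def:width}.

\begin{remark*}
Two conventions are involved in \eqref{eq:LN}. First, \cite{LNa} writes the width term as a
value reported by a $\kappa$-approximate oracle, with $\kappa\lesssim\ln d$, and uses it as
an upper bound on the lost signal. The oracle's guarantee justifies this after multiplication
by $\kappa$, and any such upper bound is at least $\tilde D_k^2$. Thus \eqref{eq:LN} is the
best case, $\kappa=1$. Second, $\epsilon$ is bounded away from $\frac12$, as is explicit in
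\cite{LNb}. Appendix \ref{app:conventions} shows that the statement would be false without
either convention.
\end{remark*}

We prove the following stronger form. Let
\begin{equation}\label{eq:delta}
t:=\sqrt{2\ln\frac{10}{\alpha}},\qquad
\delta:=\frac t{\sqrt N}+\epsilon\sqrt{\ln\frac e\epsilon},\qquad
\Delta_k:=\delta^2+\delta\sqrt{\frac kN},
\end{equation}
where the second term of $\delta$ is $0$ if $\epsilon=0$. Theorem \ref{thm:main} gives a
deterministic polynomial-time test that is valid, for every $\epsilon<\frac12$, when
\begin{equation}\label{eq:ours}
\rho^2\ge\frac{c}{(1-2\epsilon)^4}\,\min_{1\le k\le d}\big\{\tilde D_k^2+\sigma^2\Delta_k\big\}.
\end{equation}
We have $\Delta_k\lesssim\mathcal R_k$, so this contains \eqref{eq:LN}. For fixed $\alpha$,
it is also the rate of the exponential-time test in \cite[Appendix A]{LNa}.

The proof has two parts. The width relaxation can be restricted to diagonal matrices, and its
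inner problem is then linear in $\theta^2$, so there is no quadratic form to maximize. The
filter is replaced by a convex minimum. To bound this minimum from above we substitute the set
of clean samples, and to bound it from below we let the corrupted set compete in an inner
maximum. There are no iterations to analyze. The only results we import are the general
solvability of convex programs (Fact \ref{fact:gls}) and classical Gaussian inequalities
(Fact \ref{fact:gauss}). Neither concerns contamination or widths.

\subsection{Related Work}

Without contamination, convex extremal problems in the squared coordinates are a classical
source of minimax tests; see Ermakov \cite{Erm} and Ingster and Suslina \cite{IS}. Donoho, Liu
and MacGibbon \cite{DLM} study estimation over quadratically convex orthosymmetric (QCO) sets.
The passage from linear weights to diagonal ones, and then to a truncation, which we use in
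Section \ref{sec:linear}, comes from that theory. Li and Neykov \cite{LNb} determine the
robust testing rate over QCO sets up to logarithms. They use the convexity of the squared set
in their lower bounds and note that axis-aligned projections suffice, but their test takes the
projection as given. Neykov \cite{Ney}, for estimation, and Li and Neykov \cite{LNa}, for
testing, approximate the width relaxation through the quadratic maximization algorithm of
Bhattiprolu, Lee and Naor \cite{BLN}.

On the robust side, the closest work is that of Canonne, Hopkins, Li, Liu and Narayanan
\cite[Section 8]{CHLLN}, who make a test of Narayanan \cite{Nar} efficient. They filter with
the Gram matrix or the covariance matrix, according to the dimension, and then trim row sums.
This is the argument adapted in \cite[Appendix C.6]{LNb}, to which \cite{LNa} refers for its
filtering lemmas. We take these three quantities from \cite{CHLLN}. Our contribution is to
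combine them into one convex objective with a direct analysis.

Several ingredients of that analysis are also borrowed. Bounding the covariance of the outliers
by subtracting that of the clean samples is standard since Diakonikolas et al.\ \cite{DKK}.
Our feasible set is the degree-two case of the subset relaxations of Hopkins and Li \cite{HL}
and Kothari, Steinhardt and Steurer \cite{KSS}. As in Kothari, Manohar and Zhang \cite{KMZ},
we apply properties of the clean sample to the relaxed weights without certifying them. A
corrupted Gram matrix resembles a graph with corrupted nodes, as studied by Acharya et al.\
\cite{AJKSZ}. For that problem, Chen, Ding, Hua and Tiegel \cite{CDHT} reach breakdown point
$\frac12$ with a degree-eight sum-of-squares program. Lemma \ref{lem:good} parallels their
split into a degree term and a spectral term.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and
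$\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\odot$ for the
entrywise product. The matrices $X,Y,Z$ have rows $X_i\T,Y_i\T,Z_i\T$. A set
$S\subset[N]=\{1,\dots,N\}$ has complement $S^c$ and indicator vector $\one_S$, and $X_S$
consists of the rows indexed by $S$. We put $\one=\one_{[N]}$. The constants $c,c_1$ and those
hidden in $\lesssim$ are universal, and $c$ may change from line to line. Polynomial time means
polynomial in $N$, $d$ and the bit length of the input, which includes $r$ and $R$.

\subsection{Organization}

Section \ref{sec:linear} computes the projection. Section \ref{sec:testing} constructs the test
and proves the main theorem. Section \ref{sec:discussion} lists some remaining questions.
Appendix \ref{app} contains the Gaussian estimates, the running time of the statistic, and the
examples behind the remark above.

\section{Linear Approximations}\label{sec:linear}

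\subsection{Widths and Optimal Dimensions}

Let $K$ be admissible. We may assume $K=\{\rho_K\le1\}$, since this set contains $K$ and gives
every nonnegative quadratic form the same supremum.

\begin{definition}[Widths]\label{def:width}
For $0\le k\le d$, the Kolmogorov width is $D_k:=\min_P\max_{\theta\in K}\|\theta-P\theta\|$,
where $P$ ranges over orthogonal projections of rank $k$. The relaxed width is defined by
\begin{equation}\label{eq:sdp}
\tilde D_k^2:=\min\Big\{\max_{\theta\in K}\theta\T M\theta\ :\ 0\preceq M\preceq\Id_d,\
\tr M=d-k\Big\}.
\end{equation}
Both widths are $\infty$ for $k<0$ and $0$ for $k\ge d$.
\end{definition}

\begin{definition}[Optimal dimensions]
Let $f_1(j):=\sigma^2\sqrt j/N$ and $f_2(j):=\sigma^2\epsilon\sqrt{j/N}$. For $i=1,2$, set
$\tilde k_i^\star:=\max\{j\ge0:\tilde D_{j-1}^2>f_i(j)\}$, and define $k_i^\star$ in the same
way from $D_{j-1}$.
\end{definition}

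Taking $M=\Id_d-P$ shows that $\tilde D_k\le D_k$. Hence $\tilde k_i^\star\le k_i^\star\le d$.

\subsection{Solving the Relaxed Problem}

\begin{fact}[{\cite[Theorem 4.3.13]{GLS}}]\label{fact:gls}
Let $Q\subset\R^n$ be compact and convex, with $B(x_0,r_0)\subset Q\subset B(x_0,R_0)$ for known
$x_0,r_0,R_0$. Suppose that $Q$ has a weak membership oracle, that is, one that may err only
within a requested distance of the boundary. Let $f:\R^n\to\R$ be convex and $L$-Lipschitz, with
an oracle that evaluates it to any requested precision. Then a point $x\in Q$ with
$f(x)\le\min_Qf+\eta$ can be found deterministically, in oracle time polynomial in $n$ and the
bit lengths of $x_0,r_0,R_0,L,\eta$.
\end{fact}

The reference allows a small tolerance at the boundary of $Q$. For Lipschitz $f$, a slight
contraction towards $x_0$ removes it.

\begin{lemma}\label{lem:width}
Given $1\le k\le d$ and $\eta>0$, one can compute in polynomial time the value $\tilde D_k^2$ to
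within $\eta$, and a coordinate projection $P_k$ of rank $\min\{2k,d\}$ such that
\[
\|\theta-P_k\theta\|^2\le2\tilde D_k^2+\eta\qquad\text{for all }\theta\in K.
\]
\end{lemma}

\begin{proof}
The average of $\theta\T M\theta$ over all sign changes of $\theta$ is
$\sum_jM_{jj}\theta_j^2$. Since $K$ is sign-invariant, deleting the off-diagonal entries of $M$
does not increase the objective in \eqref{eq:sdp}. It also preserves feasibility. Write
$M=\diag(1-\omega_j)$ and $K^2:=\{\theta^2:\theta\in K\}$. Then
\[
\tilde D_k^2=\min\Big\{H(\omega):\omega\in[0,1]^d,\ \sum_j\omega_j\le k\Big\},\qquad
H(\omega):=\max_{z\in K^2}\sum_j(1-\omega_j)z_j .
\]
We may use an inequality in the constraint because $H$ is nonincreasing in each $\omega_j$.

Exact $2$-convexity, applied to $\sqrt\lambda\,\theta$ and $\sqrt{1-\lambda}\,\vartheta$, shows
that $K^2$ is convex. This set contains the simplex $\{z\ge0:\sum_jz_j\le r^2\}$ and lies in
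$B(0,R^2)$. A point $z$ belongs to it if and only if $z\ge0$ and $\rho_K(\sqrt z)\le1$. So
Fact \ref{fact:gls} evaluates $H$ to any precision. Since $H$ is convex and $R^2$-Lipschitz, a
second application gives a feasible $\omega$ with $H(\omega)\le\tilde D_k^2+\eta/2$.

Let $P_k$ keep the $\min\{2k,d\}$ coordinates with the largest $\omega_j$. Every other
coordinate has $\omega_j\le\frac12$, so $\|\theta-P_k\theta\|^2\le2H(\omega)$ on $K$.
\end{proof}

\section{Testing Procedures}\label{sec:testing}

Lemma \ref{lem:width} leaves an unconstrained problem with identity covariance. Until Section
\ref{sec:algorithm}, the samples therefore lie in $\R^k$ with $k\ge1$, the mean $\mu\in\R^k$ is
arbitrary, and $\sigma=1$. The observed and clean centered Gram matrices are
\[
G:=YY\T-k\Id_N,\qquad\tilde G:=XX\T-k\Id_N .
\]
They agree on $C^c\times C^c$.

\subsection{A Simple Case}

Without contamination, the usual statistic is $\one\T G\one$, whose mean is $N^2\|\mu\|^2$. If
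$C$ were known, we would sum $G$ over $C^c\times C^c$ instead. For a symmetric matrix $W$ of
weights, define the block sums
\[
q_S(W):=\sum_{i,j\in S}G_{ij}W_{ij}.
\]
Optimizing $q_{S^c}(W)$ over small sets $S$ is a quadratic problem. Subtracting the small block
makes it linear:
\begin{equation}\label{eq:identity}
q_{S^c}(W)-q_S(W)=(\one-2\,\one_S)\T(G\odot W)\one .
\end{equation}
The right side is maximized over $|S|\le m$ by sorting row sums. We shall pay for the subtracted
block with a spectral penalty.

\subsection{Robust Testing}

We relax the matrices $\one_S\one_S\T$ with $|S|\ge N-m$ to the set
\[
\mathcal W:=\big\{W=W\T\in\R^{N\times N}:\ W\succeq ww\T\text{ for }w:=\diag W,\ \
\tr W\ge N-m\big\}.
\]
It is convex by the Schur complement criterion. Since $w_i\ge w_i^2$, we have $w\in[0,1]^N$, so
it is also compact. With $s:=\sqrt N+\sqrt k+t$, define
\begin{align}
\Lambda(W)&:=\max\Big\{s^2,\ \ k+\lmax(G\odot W),\ \ \lmax\Big(\sum_iw_iY_iY_i\T\Big)\Big\},
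\notag\\
T(Y)&:=\frac1{N^2}\min_{W\in\mathcal W}\Big\{\max_{|S|\le m}\big[q_{S^c}(W)-q_S(W)\big]
+m\big(\Lambda(W)-s^2\big)\Big\}.\label{eq:T}
\end{align}
The objective is convex in $W$, and \eqref{eq:identity} makes it easy to evaluate. So $T(Y)$ can
be computed to any precision in polynomial time; see Appendix \ref{app:time}.

We first record what we need from the clean samples. Let $\mathcal J$ be the family of subsets
of $[N]$ of size at most $2m$, let $\Pi:=\Id_N-\one\one\T/N$, and put
\[
b:=\sqrt{k/N+\|\mu\|^2},\qquad E:=N^2(\delta^2+\delta b),\qquad
h:=\sqrt{2m}+\sqrt{t^2+2\ln|\mathcal J|}.
\]
Every error term will be of order $E$. For $m\ge1$ we have $|\mathcal J|\le(eN/2m)^{2m}$. As
$y^2\ln(e/y)$ increases on $(0,1]$, this gives $m\ln|\mathcal J|\le2N^2\epsilon^2\ln(e/\epsilon)$,
and hence $\sqrt m\,h\le4N\delta$. We also have $m\le\min\{N,N\delta\}$,
$t\le\min\{h,\sqrt N\delta\}$ and $\sqrt k\le\sqrt N\,b$. Therefore
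\begin{equation}\label{eq:budget}
m\big(\sqrt{Nk}+\sqrt N\,t+\sqrt k\,h+h^2\big)\lesssim E,\qquad\text{and so}\qquad
m(s^2-N-k)\lesssim E .
\end{equation}

\begin{lemma}[Clean samples]\label{lem:clean}
With probability at least $1-0.8\alpha$, the following hold for all $J\in\mathcal J$:
\begin{enumerate}
\item[(i)] $\big|\one\T\tilde G\one-N^2\|\mu\|^2\big|\lesssim E$;
\item[(ii)] $\big|\one_J\T\Pi\tilde G\one\big|\lesssim E$;
\item[(iii)] $\|Z\|\le s$ and $\|Z_J\|\le\sqrt k+h$;
\item[(iv)] $\tilde G\succeq-2\sqrt k\,(\sqrt N+2t)\,\Id_N$ and
$X\T X-N\Id_k\succeq-2\sqrt N\,(\sqrt k+2t)\,\Id_k$.
\end{enumerate}
\end{lemma}

These are standard tail bounds combined with a union bound over $\mathcal J$; the proof is in
Appendix \ref{app:clean}. The next three lemmas are deterministic. They hold on the event of
Lemma \ref{lem:clean}, whatever the adversary does.

\begin{lemma}[Null hypothesis]\label{lem:null}
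If $\mu=0$, then $N^2T(Y)\lesssim E$.
\end{lemma}

\begin{proof}
Take $W=\one_{C^c}\one_{C^c}\T$. Then $\Lambda(W)=s^2$, because $\|Z_{C^c}\|\le s$ and
$k\le s^2$. Let $|S|\le m$ and $J:=S\cup C\in\mathcal J$. Since
$\one_J=\Pi\one_J+\frac{|J|}N\one$,
\[
q_{S^c}(W)=(\one-\one_J)\T\tilde G(\one-\one_J)
=\Big(1-\frac{2|J|}N\Big)\one\T\tilde G\one-2\,\one_J\T\Pi\tilde G\one+\one_J\T\tilde G\one_J .
\]
The first two terms are $\lesssim E$ by (i) and (ii). By (iii), the third is at most
$2m(2\sqrt k\,h+h^2)$. By (iv),
$-q_S(W)=-\one_{S\setminus C}\T\tilde G\one_{S\setminus C}\le2m\sqrt k\,(\sqrt N+2t)$. Both of
these bounds are $\lesssim E$ by \eqref{eq:budget}.
\end{proof}

For the lower bound, fix any $W\in\mathcal W$. Let $V$ be $W$ with the rows and columns in $C$
set to zero, and put $v:=\diag V$ and $u:=\one-v$. Then $V\succeq vv\T$, $u\in[0,1]^N$ and
$\sum_iu_i\le2m$. In particular,
\begin{equation}\label{eq:hull}
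u\text{ is a convex combination of the vectors }\one_J,\ J\in\mathcal J .
\end{equation}

\begin{lemma}[Clean block]\label{lem:good}
$q_{C^c}(W)\ge(1-2\epsilon)^2N^2\|\mu\|^2-cE$.
\end{lemma}

\begin{proof}
Let $p:=\one\T v/N\in[1-2m/N,\,1]$, so that $v=p\one-\Pi u$. The matrix
\[
U:=(V-vv\T)+(v-p\one)(v-p\one)\T
\]
is positive semidefinite, and $\tr U=Np(1-p)\le2m$. Expanding $vv\T$ gives
\[
q_{C^c}(W)=\langle\tilde G,V\rangle
=p^2\,\one\T\tilde G\one-2p\,u\T\Pi\tilde G\one+\langle\tilde G,U\rangle .
\]
Apply (i) to the first term, and (ii) with \eqref{eq:hull} to the second. By (iv) and
\eqref{eq:budget}, the third is at least $-4m\sqrt k\,(\sqrt N+2t)\ge-cE$.
\end{proof}

\begin{lemma}[Corrupted block]\label{lem:bad}
$q_C(W)\le m\big(\Lambda(W)-s^2\big)+cE$.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(W)$. By \eqref{eq:budget}, it suffices to show that
$q_C(W)\le m(\Lambda-N-k)+cE$.

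If $b\ge1$, then $mN\le E$, and the claim follows from
$q_C(W)=\one_C\T(G\odot W)\one_C\le m(\Lambda-k)$.

Now let $b<1$, so that $k<N$ and $\|\mu\|<1$. Indices with $w_i=0$ have zero rows in $W$ and can
be ignored. On the other indices in $C$, the matrix $(W_{ij}/\sqrt{w_iw_j})$ is positive
semidefinite with trace at most $m$. Pairing it with the Gram matrix of the vectors
$\sqrt{w_i}\,Y_i$ gives
\[
q_C(W)\le\sum_{i,j\in C}W_{ij}\,Y_i\T Y_j\le m\,\lmax\Big(\sum_{i\in C}w_iY_iY_i\T\Big).
\]
For $J\in\mathcal J$, (iii) gives $\|X_J\|\le\|Z_J\|+\sqrt{2m}\le\sqrt k+2h$. Hence, by (iv) and
\eqref{eq:hull},
\begin{align*}
\sum_{i\in C}w_iY_iY_i\T&=\sum_{i}w_iY_iY_i\T-X\T X+\sum_iu_iX_iX_i\T\\
&\preceq\Big(\Lambda-N+2\sqrt N(\sqrt k+2t)+(\sqrt k+2h)^2\Big)\Id_k .
\end{align*}
Multiply by $m$, and use \eqref{eq:budget} together with $k\le\sqrt{Nk}$.
\end{proof}

\begin{theorem}[Unconstrained test]\label{thm:free}
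There is a deterministic polynomial-time test on $\R^k$ with the following property. If $\mu=0$,
or if $\|\mu\|^2\ge c(1-2\epsilon)^{-4}\Delta_k$, then with probability at least $1-0.8\alpha$ it
correctly decides whether $\mu=0$ on every $\epsilon$-contamination of the sample.
\end{theorem}

\begin{proof}
Work on the event of Lemma \ref{lem:clean}, and note that $E\le N^2(\Delta_k+\delta\|\mu\|)$. If
$\mu=0$, Lemma \ref{lem:null} gives $T(Y)\le c_1\Delta_k$. For any $\mu$, choose $S=C$ in
\eqref{eq:T} and apply Lemmas \ref{lem:good} and \ref{lem:bad}. The penalty cancels, and after
enlarging $c_1$ we get
\[
T(Y)\ge(1-2\epsilon)^2\|\mu\|^2-c_1\big(\Delta_k+\delta\|\mu\|\big).
\]
If $\|\mu\|^2\ge c(1-2\epsilon)^{-4}\Delta_k$, then
$\delta\le\sqrt{\Delta_k}\le(1-2\epsilon)^2\|\mu\|/\sqrt c$. For large $c$ it follows that
$T(Y)\ge(c/2-c_1)\Delta_k\ge(c_1+4)\Delta_k$. The test computes $T(Y)$ to within $\Delta_k$ and
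rejects if the result exceeds $(c_1+2)\Delta_k$.
\end{proof}

\subsection{Polynomial-Time Algorithm}\label{sec:algorithm}

We return to problem \eqref{eq:problem} in $\R^d$. The full procedure has two steps.
\begin{enumerate}
\item Apply Lemma \ref{lem:width} for $k=1,\dots,d$ with $\eta=\sigma^2/N$. Select the $k$ with
the smallest computed value of $\tilde D_k^2+\sigma^2\Delta_k$.
\item Run the test of Theorem \ref{thm:free} on the coordinates of $Y_1/\sigma,\dots,Y_N/\sigma$
kept by $P_k$.
\end{enumerate}

\begin{theorem}[Main theorem]\label{thm:main}
For every admissible $K$ and every $\epsilon\in[0,\frac12)$, this deterministic procedure runs in
polynomial time and is valid for \eqref{eq:problem} whenever \eqref{eq:ours} holds.
\end{theorem}

\begin{proof}
Both steps take polynomial time. Let $\mathcal M$ be the minimum in \eqref{eq:ours}. As
$\eta\le\mathcal M$, the selected $k$ satisfies $\tilde D_k^2+\sigma^2\Delta_k\le3\mathcal M$.
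The projection does not depend on the data, so Theorem \ref{thm:free} applies in dimension
$k'=\min\{2k,d\}$, with mean $P_k\mu/\sigma$. This mean is zero under $H_0$. Under $H_1$,
\[
\|P_k\mu\|^2\ge\rho^2-2\tilde D_k^2-\eta\ge\rho^2-7\mathcal M,\qquad\text{while}\qquad
\sigma^2\Delta_{k'}\le2\sigma^2\Delta_k\le6\mathcal M .
\]
So \eqref{eq:ours}, with $c$ large enough, implies the hypothesis of Theorem \ref{thm:free}.
\end{proof}

The two corollaries below recover the forms in which \cite{LNa} states the result. In both,
$\epsilon\le c_0$ for a fixed $c_0<\frac12$, and $c'$ is a large constant depending only on $c_0$.

\begin{corollary}\label{cor:dimensions}
We have $\Delta_k\lesssim\mathcal R_k$ for all $k\ge1$. The procedure is valid under each of the
following conditions:
\begin{enumerate}
\item[(a)] $\rho^2\ge c'(\tilde D_k^2+\sigma^2\mathcal R_k)$ for some $1\le k\le d$;
\item[(b)] $\rho^2\ge c'\sigma^2\Delta_k$, or $\rho^2\ge c'\sigma^2\mathcal R_k$, for
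$k=\max\{1,\min\{\tilde k_1^\star,\tilde k_2^\star\}\}$;
\item[(c)] condition (b) with the exact dimensions $k_1^\star,k_2^\star$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\epsilon\ge1/N$, then $\ln(e/\epsilon)\lesssim\ln(N/\alpha)$. Otherwise
$\epsilon^2\ln(e/\epsilon)\le\epsilon\le1/N$. In both cases
$\delta\lesssim t/\sqrt N+\epsilon\sqrt{\ln(N/\alpha)}$. Since $t\le t^2\lesssim\ln(1/\alpha)$,
this gives $\Delta_k\lesssim\mathcal R_k$, and (a) follows. In (b), we have
$k+1>\tilde k_i^\star$ for some $i$, so $\tilde D_k^2\le f_i(k+1)\le\sqrt2\,\sigma^2\Delta_k$ and
\eqref{eq:ours} holds. Finally, (c) implies (b) because $\tilde k_i^\star\le k_i^\star$.
\end{proof}

Theorem 4.11 of \cite{LNa} measures the signal by $\|A\mu\|$, where $A=(\Id_d-M)^{1/2}$ and $M$
is a feasible point of \eqref{eq:sdp} found by their randomized solver. Our procedure does not
need this version, but a random projection yields it for every feasible $M$. Here we allow
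Gaussian sampling and real arithmetic.

\begin{corollary}\label{cor:A}
Let $A\in\R^{d\times d}$ be nonzero, with $\|A\|\le1$ and $\|A\|_F^2\le k$. There is a randomized
polynomial-time test of $\mu=0$ against $\|A\mu\|^2\ge c'\sigma^2\Delta_k$ whose error
probabilities are at most $\alpha$.
\end{corollary}

\begin{proof}
Let $n:=k+\lceil16t^2\rceil$. Draw a standard Gaussian matrix $\Gamma\in\R^{n\times d}$, and let
$P$ be the orthogonal projection onto the row space of $\Gamma A$. By Fact \ref{fact:gauss}, with
probability at least $1-0.2\alpha$,
\[
\|\Gamma A\|\le\sqrt n+\sqrt k+t\le3\sqrt n,\qquad
\|\Gamma A\mu\|\ge(\sqrt n-1-t)\|A\mu\|\ge\tfrac12\sqrt n\,\|A\mu\| .
\]
Since $\Gamma A=\Gamma AP$, these give $\|P\mu\|\ge\|A\mu\|/6$. The rank of $P$ is at most $n$,
and $\Delta_n\le6\Delta_k$. Conditionally on $\Gamma$, apply Theorem \ref{thm:free} in an
orthonormal basis of the range of $P$.
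\end{proof}

\section{Discussion}\label{sec:discussion}

The proof of Lemma \ref{lem:width} shows that the unit ball of an admissible gauge is a QCO set.
For such sets, \cite{LNb} gives a lower bound on $\rho^2$ of order
$\sigma^2\max\{\sqrt{k_1^\star}/N,\ \epsilon\sqrt{k_2^\star/N},\ \epsilon^2\}$. For fixed
$\alpha$, and apart from the degenerate cases $k_i^\star=0$, Corollary \ref{cor:dimensions}(c)
exceeds this by at most a factor of order $\ln(1/\epsilon)$. No logarithm of $d$ or $N$ remains.

We have not tried to optimize the running time, and the filter of \cite{CHLLN} is faster than a
general-purpose solver for \eqref{eq:T}. It would be useful to have a fast first-order method for
this program. We also do not determine the optimal dependence on $1-2\epsilon$. Finally, Theorem
\ref{thm:free} makes no use of $K$, so the test extends to any other constraint for which a good
projection can be computed.

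\appendix

\section{Deferred Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:clean}}\label{app:clean}

\begin{fact}\label{fact:gauss}
Let $\Gamma\in\R^{n\times l}$ have independent standard Gaussian entries, and let $x\ge0$.
\begin{enumerate}
\item[(a)] If $f$ is $1$-Lipschitz for the Frobenius norm, then
$\operatorname{Var}f(\Gamma)\le1$ and $\mathbb P(f(\Gamma)>\mathbb Ef(\Gamma)+x)\le e^{-x^2/2}$
\cite[Theorems 3.20 and 5.6]{BLM}.
\item[(b)] Each of the bounds $\|\Gamma\|\le\sqrt n+\sqrt l+x$ and
$\Gamma\T\Gamma\succeq(\sqrt n-\sqrt l-x)_+^2\,\Id_l$ fails with probability at most
$e^{-x^2/2}$ \cite[Theorem II.13]{DS}.
\item[(c)] For a fixed matrix $A$, $\mathbb E\|\Gamma A\|\le\sqrt n\,\|A\|+\|A\|_F$
\cite[Proposition 10.1]{HMT}.
\end{enumerate}
\end{fact}

Part (c) is used only in Corollary \ref{cor:A}. Each of the four steps below fails with
probability at most $2e^{-t^2/2}=0.2\alpha$. Note that $t\ge1$. Put $\bar X:=X\T\one/N$ and
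$x:=\sqrt{t^2+2\ln|\mathcal J|}\le h$.

\emph{(i)} The variable $\sqrt N\|\bar X\|$ is a $1$-Lipschitz function of a standard Gaussian
vector, and its second moment is $Nb^2\ge1$. By (a), its mean lies in $[\sqrt Nb-1,\sqrt Nb]$,
and it is within $t$ of its mean. Hence $\big|\|\bar X\|-b\big|\le2\delta$, and
\[
\big|\one\T\tilde G\one-N^2\|\mu\|^2\big|=N^2\big|\|\bar X\|^2-b^2\big|\le4E .
\]

\emph{(ii)} We have $\Pi\tilde G\one=N\,\Pi Z\bar X$, and $\Pi Z$ is independent of $\bar X$.
Given $\bar X$, the variable $\one_J\T\Pi Z\bar X$ is therefore a centered Gaussian with variance
$\|\Pi\one_J\|^2\|\bar X\|^2\le2m\|\bar X\|^2$. A union bound over $\mathcal J$ and the bound on
$\|\bar X\|$ from step (i) give
\[
\big|\one_J\T\Pi\tilde G\one\big|\le N\sqrt{2m}\,x\,\|\bar X\|\lesssim N^2\delta(b+2\delta)\lesssim E .
\]

\emph{(iii)} Apply (b) to $Z$ with deviation $t$, and to each $Z_J$ with deviation $x$.

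\emph{(iv)} Let $O\in\R^{k\times(k-1)}$ have orthonormal columns orthogonal to $\mu$. Then
$XO=ZO$ is a standard Gaussian matrix, so (b) gives
\[
XX\T\succeq(ZO)(ZO)\T\succeq\big(\sqrt{k-1}-\sqrt N-t\big)_+^2\,\Id_N
\succeq\big(k-2\sqrt k(\sqrt N+2t)\big)\Id_N .
\]
The last step uses $\sqrt{k-1}\ge\sqrt k-t$ and $(a-y)_+^2\ge a^2-2ay$ for $a,y\ge0$. Likewise,
$X\T X\succeq X\T\Pi X=Z\T\Pi Z$, which has the law of $\Gamma\T\Gamma$ with
$\Gamma\in\R^{(N-1)\times k}$. The same computation with $N$ and $k$ exchanged gives the second
bound. \qed

\subsection{Computing the Statistic}\label{app:time}

If $m=0$, then $\mathcal W=\{\one\one\T\}$ and there is nothing to optimize. For $m\ge1$ we check
the hypotheses of Fact \ref{fact:gls} in the space of symmetric matrices. Membership in
$\mathcal W$ is a semidefiniteness test and a trace inequality, and $\|W\|_F\le\tr W\le N$ on
$\mathcal W$. With $p=1-1/(2N)$, the matrix $W_0:=p^2\one\one\T+p(1-p)\Id_N$ has diagonal
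$w_0=p\one$ and satisfies
\[
W_0-w_0w_0\T\succeq\frac1{4N}\Id_N,\qquad\tr W_0=N-\frac12 .
\]
A perturbation of Frobenius norm $\eta\le1$ changes the first matrix by at most $4\sqrt N\eta$ in
operator norm, and the trace by at most $\sqrt N\eta$. So $\mathcal W$ contains the ball of radius
$1/(16N^2)$ about $W_0$. The objective in \eqref{eq:T} is evaluated by one sort and two
largest-eigenvalue computations. Its Lipschitz constant is polynomial in $N$, $k$ and $\|Y\|$, and
enters the running time only through its logarithm. \qed

\subsection{Necessity of the Two Conventions}\label{app:conventions}

This subsection is not used in the proofs above. Take $\sigma=1$, $\alpha=\frac14$, $\rho=d^{1/4}$
and $K=B(0,\rho)$, and draw $\mu$ uniformly from $\{\pm d^{-1/4}\}^d$. The law of one observation
then has $\chi^2$-divergence $\cosh(d^{-1/2})^d-1\le e^{1/2}-1<1$ from the null. The total variation
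distance is thus below $\frac12$, and no test based on one observation is valid.

\emph{The width term.} Let $N=1$, $\epsilon=0$ and $k=1$. An oracle that returns a maximizer
divided by $\sqrt\kappa$ is $\kappa$-approximate, and reports a value of at most $\rho^2/\kappa$.
For $\kappa=\ln d$ we have $\rho^2/\kappa+\mathcal R_1=o(\rho^2)$, yet no valid test exists. So
\eqref{eq:LN} cannot hold with an uncorrected oracle value in place of $\tilde D_k^2$.

\emph{The range of $\epsilon$.} Let $N=d=2m+1$ and $\epsilon=m/N$. Under $H_1$, the adversary
replaces the last $m$ samples by null samples. Under $H_0$, it draws $\mu'$ from the posterior of
$\mu$ given the first sample, and replaces samples $2,\dots,m+1$ by independent draws from
$\mathcal N(\mu',\Id_d)$. Given the first sample, the others have the same law in both cases, so no
valid test exists. However, $\tilde D_d^2+\mathcal R_d=O(\ln d)=o(\rho^2)$. So the constant in
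\eqref{eq:LN} cannot be uniform as $\epsilon\to\frac12$.

\end{document}
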